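\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{{\rm\,d}}

\title{Quasi-linear Sobolev orthogonal polynomial transforms\\ via displacement structure of higher order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobolev orthogonal polynomials have no three-term recurrence, and the general methods for generating $n$ of them have cubic cost. We show that the transform between a classical family and a Sobolev family can be constructed, applied and inverted to accuracy $\epsilon$ in $n\log^{\cO(1)}(n\kappa/\epsilon)$ bit operations, where $\kappa$ is the condition number of the Gram matrix. On a bounded interval, the input is the modified Chebyshev moments and the measures need no smoothness. The full Hessenberg recurrence matrix follows in nearly quadratic time. The result is a case of a randomized quasi-linear Cholesky factorization of positive-definite matrices that have a low-rank iterated commutator with a tridiagonal matrix. We prove that this exact structure is destroyed by Schur complementation, so the classical displacement algorithms do not extend. What survives is a family of approximate matrix equations with spectral projectors as coefficients.
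\end{abstract}

\section{Introduction}

Let ${\bf P}(x)=(p_0(x)\quad p_1(x)\quad\cdots)$ be orthonormal for a probability measure $\lambda$ on the real line, so that $x{\bf P}(x)={\bf P}(x)X_P$ with $X_P$ symmetric and tridiagonal. Consider a Sobolev inner product of order $d$:
\begin{equation}\label{eq:sobolev}
\langle f,g\rangle_S=\sum_{i,j=0}^d\int_\bbR f^{(i)}(x)g^{(j)}(x)\dd\mu_{ij}(x),
\end{equation}
where the $\mu_{ij}=\mu_{ji}$ are real measures with finite moments that make the form positive-definite on polynomials. The inner product is \emph{diagonal} if $\mu_{ij}=0$ for $i\ne j$ and the measures $\mu_j=\mu_{jj}$ are positive. Its orthonormal polynomials ${\bf Q}(x)$ satisfy:
\[
{\bf P}(x)={\bf Q}(x)R_\infty,\qquad x{\bf Q}(x)={\bf Q}(x)H,
\]
where $R_\infty$ is upper triangular with positive diagonal and $H$ is upper Hessenberg. Multiplication by the connection coefficients $R_\infty$ turns an expansion in ${\bf P}(x)$ into one in ${\bf Q}(x)$. We want to carry out this transform and its inverse, starting from the measures, in time nearly proportional to the degree.

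\begin{definition}
The Gram matrix is $W=(\langle p_a,p_b\rangle_S)_{0\le a,b<n}$. The $n\times n$ leading sections of $X_P$ and $R_\infty$ are $X$ and $R$. We write $[A,B]=AB-BA$, and $\ad_X^mW$ for the $m$-fold commutator $[X,[X,\cdots[X,W]\cdots]]$.
\end{definition}

\begin{proposition}\label{prop:gram}
The Gram matrix has the following properties:
\begin{enumerate}
\item $W=R^\top R$;
\item the first $n-1$ columns of $RXR^{-1}$ are those of the $n\times n$ section of $H$; and,
\item $\rank(\ad_X^{2d+1}W)\le4d+2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first two follow from ${\bf P}={\bf Q}R_\infty$, $HR_\infty=R_\infty X_P$ and triangularity. Let $m=2d+1$. If $a,b<n-m$, then multiplying $p_a$ or $p_b$ by $x^m$ keeps the degree below $n$, so that:
\[
(\ad_X^mW)_{a,b}=\sum_{i,j=0}^d\int\partial_x^i\partial_y^j\big[(x-y)^mp_a(x)p_b(y)\big]_{y=x}\dd\mu_{ij}(x).
\]
This vanishes because $i+j<m$. All nonzero entries are thus in the last $m$ rows and columns.
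\end{proof}

For $d=0$, Property 3 is the displacement equation from which Gumerov, Rigg and Slevinsky~\cite{GRS} obtain $R$ in $\cO(n^2)$ flops, or $\cO(bn)$ flops for bandwidth $b$. They also reach quasi-linear cost when the Chebyshev--Gram matrix has off-diagonal blocks of low numerical rank. They leave open whether this is always so, and they ask for a matrix equation that would serve in the Sobolev case.

The identity behind Property 3 is known from the Sobolev moment problem~\cite{BLP,MS,PDP}, but to our knowledge it has not led to a fast algorithm. Special inner products, such as those given by coherent pairs or by a few point masses on the derivatives, have short connection formulas~\cite{MX}. For general measures, the methods of Gautschi and Zhang~\cite{GZ} and Van Buggenhout~\cite{VB} run the long recurrence at cubic cost, and dense factorization of $W$ costs as much as matrix multiplication.

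We count bit operations on a random-access machine, so rounding errors are included in all of our statements. Norms are $2$-norms unless marked otherwise, and logarithms are to base $2$.

\begin{definition}
A \emph{routine} for a matrix $A$ with \emph{accuracy} $\zeta$ is a deterministic procedure, not necessarily linear, that maps each vector $v$ to a vector $y$ with $\|y-Av\|\le\zeta\|v\|$.
\end{definition}

The main result is not specific to Gram matrices. It concerns any symmetric tridiagonal $X\in\bbR^{n\times n}$ and symmetric $W\in\bbR^{n\times n}$, with $n\ge2$, such that:
\begin{enumerate}
\item[(H1)] $\|X\|\le1$, and no interval of length $\delta\le\frac12$ holds more than $s$ eigenvalues of $X$;
\item[(H2)] $\kappa^{-1}I\preceq W\preceq I$; and,
\item[(H3)] $\rank(\ad_X^mW)\le r$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H3)} with known parameters and let $0<\epsilon\le\frac12$. Put:
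\[
\Gamma=\frac{n\kappa}{\delta\epsilon},\qquad L=m+r+s+\log\Gamma.
\]
Suppose that we have the entries of $X$ to $\cO(\beta)$ bits and a routine for $W$ with accuracy $2^{-\beta}$, for a sufficiently large $\beta=\cO(\log^2n\log\Gamma)$. There is a randomized algorithm that makes $L^{\cO(1)}$ calls to this routine, performs $nL^{\cO(1)}$ other bit operations, and with probability at least $1-\epsilon$ returns routines with accuracy $\epsilon$ for:
\[
R,\qquad R^\top,\qquad R^{-1},\qquad R^{-\top},
\]
where $W=R^\top R$ is the Cholesky factorization. Each costs $nL^{\cO(1)}$ bit operations per vector.
\end{theorem}

\begin{theorem}\label{thm:sobolev}
Let the $\mu_{ij}$ be any measures on $[-1,1]$ of total variation at most $1$, let ${\bf P}(x)$ be the orthonormal Chebyshev polynomials, and suppose that $W\succeq\kappa_0^{-1}I$ with $\kappa_0\ge1$. Put $L=d+\log(n\kappa_0/\epsilon)$. Given the first $2n-1$ Chebyshev moments of each measure to $L^{\cO(1)}$ bits, the four routines of Theorem~\ref{thm:main} can be constructed, with probability at least $1-\epsilon$, and applied in $nL^{\cO(1)}$ bit operations. The first $n-1$ columns of $H$ can be computed to accuracy $\epsilon$ in $n^2L^{\cO(1)}$ bit operations.
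\end{theorem}

Both bounds are within a factor $L^{\cO(1)}$ of the size of the output. For fixed $d$ and a diagonal inner product, $\log\kappa_0=\cO(\log n)$ as soon as $\mu_0$ is, for instance, a Jacobi weight with finitely many algebraic and logarithmic factors. The other measures may then be arbitrary. This is shown in \S~\ref{sec:applications}, which also treats the Laguerre and Hermite families.

\section{Displacement structure of the Schur complements}

\begin{definition}
For an interval $J$ of indices, let the subscripts $<$ and $>$ refer to the indices before and after $J$, and let $X_J$ be the principal submatrix of $X$ on $J$. The Schur complement of $W$ on $J$ is:
\[
S_J=W_{J,J}-W_{J,<}W_{<,<}^{-1}W_{<,J}.
\]
\end{definition}

Fast algorithms for displacement structure rest on the fact that $S_J$ inherits an equation of the same type as that of $W$. This is so for the quadratic algorithms~\cite{KS,GRS}, and for the divide-and-conquer algorithms of Morf~\cite{Morf} and Bitmead and Anderson~\cite{BA}.

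\subsection{The exact structure is lost}

Let $\lambda$ be the Chebyshev probability measure, so that $p_0=1$ and $p_j=\sqrt2\,T_j$. With $n=2h+1$, take:
\begin{equation}\label{eq:example}
\langle f,g\rangle_S=\int fg\,\big(1+\tfrac12T_n\big)\dd\lambda+\int f'g'\,(1-x^2)\dd\lambda.
\end{equation}

\begin{proposition}\label{prop:nogo}
Let $W$ be the Gram matrix of Eq.~\eqref{eq:example} and let $J=\{h+1,\ldots,2h\}$. Then $W_{<,J}$ has $h$ singular values equal to $\frac14$. Moreover, let $\sum\phi_{ab}x^ay^b$ be any nonzero polynomial of total degree $m$, and let $Y$ and $Z$ each differ from $X_J$ by a matrix of rank at most $q$. Then:
\[
\rank\Big(\sum\phi_{ab}Y^aS_JZ^b\Big)\ge h-3m-4-2mq.
\]
\end{proposition}
\begin{proof}
By $2T_jT_k=T_{j+k}+T_{|j-k|}$, we have $W_{j,k}=(1+j^2)\delta_{j,k}+\frac14\delta_{j+k,n}$. This gives the first claim. It also shows that $S_J$ is diagonal, with entries:
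\[
\psi(k)=1+k^2-\frac{1}{16(1+(n-k)^2)},\qquad k\in J.
\]
First let $Y=Z=X_J$. The sum has upper bandwidth at most $m$, and its $(k,k+m)$ entry is $2^{-m}\sum_a\phi_{a,m-a}\psi(k+a)$. This rational function of $k$ is not identically zero, because the shifts of $\psi$ have distinct poles. Its numerator has degree at most $2m+4$. Hence the upper right triangular submatrix of order $h-m$ has at least $h-3m-4$ nonzero diagonal entries.

In general, the range of every $Y^a-X_J^a$ lies in the sum of the ranges of $X_J^i(Y-X_J)$, $0\le i<m$. Replacing $X_J$ by $Y$ therefore changes the rank by at most $mq$. The same holds for $Z$ on the right.
\end{proof}

So $S_J$ satisfies no low-rank polynomial displacement equation of bounded order, even with low-rank corrections to $X_J$ like those used in~\cite{GRS}. The hierarchical approach of~\cite[\S 4]{GRS} fails on the same example. The block $W_{<,J}$ does not involve the derivative term, so that approach is not uniformly valid for $d=0$ either.

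\subsection{A matrix equation that survives}

\begin{definition}
Let $\rank_\tau(A)$ be the least rank of a matrix within distance $\tau$ of $A$. Let $\Pi_j$ be the orthogonal projector onto the first $j$ coordinates. A symmetric matrix $A$ is \emph{$(k,\tau)$-quasiseparable} if $\rank_\tau[\Pi_j,A]\le k$ for every $j$.
\end{definition}

Superfast Toeplitz solvers use the fact that a Toeplitz matrix is quasiseparable in the Fourier basis~\cite{CGSXZ,BKW}. That change of basis solves linear systems, but it loses the ordering by degree which defines $R$. We show that \emph{every} $S_J$ is quasiseparable in the eigenbasis of its own block $X_J$, with a rank that does not grow under repeated elimination. The first step is a standard separable approximation, compare~\cite[\S 2.3.1]{BKW}.

\begin{lemma}\label{lem:cauchy}
Let $0<\delta,\theta\le\frac12$, $x_i\in[t+\delta,t+4]$ and $y_j\le t$. Suppose that:
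\[
(x_i-y_j)^mY_{i,j}=G_{i,j}+\Delta_{i,j}.
\]
Then $\rank_\tau(Y)\le K_m\rank(G)$ for $\tau=\theta\|Y\|_F+2\delta^{-m}\|\Delta\|_F$, where:
\[
K_m=\cO\big((m+\log\theta^{-1})\log\delta^{-1}\big).
\]
\end{lemma}
\begin{proof}
Cover $[t+\delta,t+4]$ by $\cO(\log\delta^{-1})$ intervals $[t+h,t+2h)$. For $x$ in such an interval, with centre $c$, and for $y\le t$:
\[
(x-y)^{-m}=(c-y)^{-m}(1+u)^{-m},\qquad u=\frac{x-c}{c-y},\qquad|u|\le\tfrac13.
\]
Each term of the binomial series is a function of $x$ times a function of $y$. Since $\binom{m+i-1}{i}\le2^{m+i}$, truncation after $q$ terms has relative error at most $3(8/3)^m(2/3)^q$. Hence there is a matrix $\Phi$ of rank at most $K_m$ with $\Phi_{i,j}=(1+e_{i,j})(x_i-y_j)^{-m}$ and $|e_{i,j}|\le\theta$. The entrywise product of $G$ and $\Phi$ has rank at most $K_m\rank(G)$, and its entries are $(1+e_{i,j})\big(Y_{i,j}-(x_i-y_j)^{-m}\Delta_{i,j}\big)$.
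\end{proof}

\begin{theorem}\label{thm:structure}
Assume {\rm(H1)--(H3)} and let $J$ be any interval of indices. Let $U$ be orthogonal and let $\Xi=\diag(\xi_1\le\xi_2\le\cdots)$ satisfy $\|X_J-U\Xi U^\top\|\le\eta'\le1$. Then $\kappa^{-1}I\preceq S_J\preceq I$. For every $0<\theta\le\frac12$, the matrix $U^\top S_JU$ is $(k,\tau)$-quasiseparable with:
\[
k=6s+(2r+16)K_m,\qquad\tau=6\kappa\sqrt n\,(\theta+2\eta'/\delta).
\]
\end{theorem}
\begin{proof}
Fix $j$ and put $t=\xi_j$, so that $|t|\le2$. Write $E_t(A)$ for the spectral projector of $A$ on $(-\infty,t]$, and set:
\[
E=E_t(X),\qquad F_J=U\Pi_jU^\top,\qquad F=E_t(X_<)\oplus F_J\oplus E_t(X_>).
\]
Let $\tau_1=\sqrt n\,(\theta+2\eta'/\delta)$. We may take $K_1\le K_m$.

\emph{Step 1: $W$ nearly commutes with $E$.} In an eigenbasis of $X$ with eigenvalues $x_a$, the map $\ad_X^m$ multiplies the $(a,b)$ entry by $(x_a-x_b)^m$. The matrix $(I-E)WE$ consists of the entries with $x_a>t\ge x_b$. By (H1), at most $s$ of its rows have $x_a<t+\delta$. Lemma~\ref{lem:cauchy} applies to the other rows with $\Delta=0$ and $\rank(G)\le r$. As $[E,W]=EW(I-E)-(I-E)WE$, we find:
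\begin{equation}\label{eq:step1}
\rank_{2\tau_1}[E,W]\le2(s+rK_m).
\end{equation}

\emph{Step 2: $F-E$ has low numerical rank.} Let $X'=X_<\oplus U\Xi U^\top\oplus X_>$. Since $X$ is tridiagonal, $X-X'$ is a matrix of rank at most $4$ plus a matrix of norm at most $\eta'$. There is an orthonormal eigenbasis $u'_b$ of $X'$, with eigenvalues $y_b$, such that each $u_b'$ lies either in the range of $F$, with $y_b\le t$, or in its kernel, with $y_b\ge t$. For the eigenvectors $u_a$ of $X$:
\[
(x_a-y_b)\,u_a^\top u'_b=u_a^\top(X-X')u'_b.
\]
In these two bases, $(I-E)F$ consists of entries $u_a^\top u'_b$ with $x_a>t\ge y_b$. Set aside the at most $s$ rows with $x_a<t+\delta$ and apply Lemma~\ref{lem:cauchy} with exponent $1$. This gives $\rank_{\tau_1}((I-E)F)\le s+4K_m$. Reflecting the real line gives the same bound for $E(I-F)$. Since $F-E=(I-E)F-E(I-F)$:
\begin{equation}\label{eq:step2}
\rank_{2\tau_1}(F-E)\le2(s+4K_m).
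\end{equation}
From $[F,W]=[E,W]+(F-E)W-W(F-E)$, $\|W\|\le1$ and Eqs.~\eqref{eq:step1} and~\eqref{eq:step2}, it follows that $\rank_{6\tau_1}[F,W]\le k$.

\emph{Step 3: elimination respects $F$.} In the block partition $(<,J,>)$, let:
\[
V=\begin{pmatrix}-W_{<,<}^{-1}W_{<,J}\\I\\0\end{pmatrix},\quad\text{so that}\quad WV=\begin{pmatrix}0\\S_J\\\ast\end{pmatrix}\quad\text{and}\quad FV=\begin{pmatrix}\ast\\F_J\\0\end{pmatrix}.
\]
Then $V^\top WV=S_J\preceq W_{J,J}\preceq I$. With $V^\top V\succeq I$ and (H2), this gives $S_J\succeq\kappa^{-1}I$ and $\|V\|^2\le\kappa$. Moreover $V^\top WFV=S_JF_J$. Subtracting this from its transpose:
\begin{equation}\label{eq:newequation}
F_JS_J-S_JF_J=V^\top[F,W]V.
\end{equation}
Thus $\rank_{6\kappa\tau_1}[F_J,S_J]\le k$, and conjugation by $U$ completes the proof.
\end{proof}

Eq.~\eqref{eq:newequation} is the matrix equation that replaces the displacement equation. It is of first order whatever the value of $m$, which is why it passes to Schur complements. Step 2 is an instance of the principle that a low-rank update of a matrix causes a numerically low-rank update of its functions~\cite{BCKS}. It needs no information about the spectrum of $X_J$.

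\section{Fast Cholesky decomposition}

We may assume that $n=2^N$. Otherwise, pad $W$ with an identity block and $X$ with the diagonal entries $1/n,2/n,\ldots$, and replace $(\delta,s)$ by $(\min\{\delta,\frac1{2n}\},s+1)$. Throughout this section:
\[
\eta=2^{-\beta},\qquad\Theta=\Gamma^{cN},
\]
where $c\ge3$ is a sufficiently large absolute constant and $\beta\ge\log\Theta$. Vectors are stored with a common exponent and $\cO(\beta)$ bits per entry.

Routines can be combined. Passing to a submatrix or a direct sum preserves the accuracy. If two matrices of norm at most $M\ge1$ have routines with accuracy $\zeta\le1$, then their sum and their product have routines with accuracy $3M\zeta$.

\subsection{Three subroutines}

The first two subroutines are known algorithms. The first is the divide-and-conquer eigensolver of Cuppen, accelerated as proposed by Gu and Eisenstat~\cite{GE}. Tygert~\cite{Tygert} used it for polynomial transforms, and Sobczyk~\cite{Sobczyk} analyzed it in real arithmetic. The second is the peeling method of Lin, Lu and Ying~\cite{LLY}, see also~\cite{Chen}. We need both in finite precision and with inexact products, so proofs are given in the appendices.

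\begin{lemma}\label{lem:eig}
Let $X$ be symmetric and tridiagonal of order $\nu$, a power of $2$, with $\|X\|\le1$, and let $0<\eta'\le\frac12$. There are an exactly orthogonal $U$ and a nondecreasing diagonal $\Xi$ with $\|X-U\Xi U^\top\|\le\eta'$, such that $\Xi$ and routines with accuracy $\eta'$ for $U$ and $U^\top$ can be constructed deterministically in $\nu\log^{\cO(1)}(\nu/\eta')$ bit operations. The routines have the same cost.
\end{lemma}

A \emph{hierarchical matrix of rank $k$} is a scalar, or a $2\times2$ block matrix whose off-diagonal blocks are stored as products of factors with at most $k$ columns and whose diagonal blocks are hierarchical matrices of rank $k$. With order $\nu\le n$ and $\cO(\beta)$-bit entries, it is applied to a vector in $\nu(k+\beta)^{\cO(1)}$ bit operations.

\begin{lemma}[{\sc Compress}]\label{lem:compress}
Let $A$ be $(k,\zeta)$-quasiseparable of order $\nu\le n$, a power of $2$, with $\|A\|\le\Gamma$ and $\eta\le\zeta\le\Theta^{-1}$. Given a routine for $A$ with accuracy $\zeta$, one can compute a symmetric hierarchical matrix $\tilde A$ of rank $k$ such that $\|A-\tilde A\|\le\Theta\zeta$ with probability at least $1-\Gamma^{-4}$. This takes $\cO(kN)$ calls to the routine and $\nu(k+\beta)^{\cO(1)}$ other bit operations.
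\end{lemma}

Inversion reduces to compression by continuation in a shift, as in Pan's homotopic residual correction~\cite[Chapter 6]{Pan}.

\begin{lemma}[{\sc Invert}]\label{lem:invert}
In Lemma~\ref{lem:compress}, suppose also that $\kappa^{-1}I\preceq A\preceq I$ and $\zeta\le\Theta^{-2}$. With at most $\log\kappa+3$ uses of {\sc Compress}, one can compute a hierarchical matrix $M$ of rank $k$ such that $\|M-A^{-1}\|\le\Theta^2\zeta$ if they all succeed. This takes $(k+\beta)^{\cO(1)}$ calls to the routine and $\nu(k+\beta)^{\cO(1)}$ other bit operations.
\end{lemma}
\begin{proof}
Let $q=\lceil\log\kappa\rceil+1$, and define $B_{-1}=2I$, $B_i=A+2^{-i}I$ for $0\le i<q$, and $B_q=A$. Then $\|I-B_{i-1}^{-1}B_i\|\le\frac12$ for $0\le i\le q$. Each $B_i^{-1}$ is $(k,\kappa^2\zeta)$-quasiseparable, because:
\[
[\Pi_j,B_i^{-1}]=-B_i^{-1}[\Pi_j,A]B_i^{-1}.
\]

Suppose that we have a hierarchical $M_{i-1}$ within $\frac18$ of $B_{i-1}^{-1}$, starting from $M_{-1}=I/2$. Then $\|I-M_{i-1}B_i\|\le\frac34$ and $\|M_{i-1}\|\le2\kappa$. For a unit vector $v$, iterate:
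\[
y\leftarrow y+M_{i-1}(v-B_iy)
\]
from $y=0$, using the routine for $A$ and rounding each iterate to within $\eta$. In one step, the error $e=\|y-B_i^{-1}v\|$ becomes at most:
\[
\tfrac34e+2\kappa\zeta(\kappa+e)+\eta\le\tfrac78e+3\kappa^2\zeta.
\]
After $\cO(\beta)$ steps, $e\le25\kappa^2\zeta\le\Gamma^2\zeta$. This is a routine for $B_i^{-1}$, and {\sc Compress} turns it into a matrix $M_i$ with error at most $\Theta\Gamma^2\zeta\le\frac18$. The bound is independent of $i$, so the induction continues. Take $M=M_q$.
\end{proof}

\subsection{The factorization}

Halve the index set repeatedly to form a binary tree of depth $N$. If $J$ has left and right children $J'$ and $J''$, then the quotient property of Schur complements gives:
\begin{equation}\label{eq:split}
S_J=\begin{pmatrix}S_{11}&S_{12}\\S_{21}&S_{22}\end{pmatrix},\qquad S_{J'}=S_{11},\qquad S_{J''}=S_{22}-S_{21}C_J,\qquad C_J=S_{J'}^{-1}S_{12}.
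\end{equation}
The Cholesky factor of $S_J$ is the direct sum of those of $S_{J'}$ and $S_{J''}$, multiplied on the right by $\left(\begin{smallmatrix}I&C_J\\0&I\end{smallmatrix}\right)$. Therefore:
\begin{equation}\label{eq:product}
R=\Sigma Z_{N-1}\cdots Z_1Z_0,\qquad Z_\ell=\bigoplus_{J\text{ at depth }\ell}\begin{pmatrix}I&C_J\\0&I\end{pmatrix},\qquad\Sigma=\diag\big(S_{\{j\}}^{1/2}\big).
\end{equation}
To invert $Z_\ell$, change the sign of each $C_J$. Algorithm~\ref{alg:chol} computes routines for all of these factors. It stores each $S_J$ in its own approximate eigenbasis $U_J$.

\begin{algorithm}[ht]
\caption{Quasi-linear Cholesky factorization.}\label{alg:chol}
\begin{algorithmic}
\Require $X$ and a routine for $W$, satisfying (H1)--(H3).
\State For every node $J$, apply Lemma~\ref{lem:eig} to $X_J$ to obtain routines for $U_J$ and $U_J^\top$.
\State $\tilde A_{\rm root}=\textsc{Compress}(U_{\rm root}^\top WU_{\rm root})$
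\For{each node $J$ with children $J',J''$, from the root down}
\State Use $U_J\tilde A_JU_J^\top$ as the routine for the blocks $S_{11},S_{12},S_{21},S_{22}$.
\State $\tilde A_{J'}=\textsc{Compress}(U_{J'}^\top S_{11}U_{J'})$
\State $M_{J'}=\textsc{Invert}(U_{J'}^\top S_{11}U_{J'})$
\State Use $U_{J'}M_{J'}U_{J'}^\top S_{12}$ and $S_{21}U_{J'}M_{J'}U_{J'}^\top$ as the routines for $C_J$ and $C_J^\top$.
\State $\tilde A_{J''}=\textsc{Compress}\big(U_{J''}^\top(S_{22}-S_{21}C_J)U_{J''}\big)$
\EndFor
\State \Return the factors in Eq.~\eqref{eq:product}, with $\Sigma$ taken from the scalars $\tilde A_{\{j\}}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\beta=\lceil(5N+5)\log\Theta\rceil=\cO(\log^2n\log\Gamma)$. Use Lemma~\ref{lem:eig} with $\eta'=\eta\delta/(24\kappa\sqrt n)$ and Theorem~\ref{thm:structure} with $\theta=\eta/(12\kappa\sqrt n)$. Then every \emph{exact} matrix $A_J=U_J^\top S_JU_J$ is $(k,\eta)$-quasiseparable with the same $k=L^{\cO(1)}$, and $\kappa^{-1}I\preceq A_J\preceq I$. These matrices do not depend on the random choices. Lemmas~\ref{lem:compress} and~\ref{lem:invert} are always applied to them, with all earlier errors counted as inaccuracy of the routine.

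\emph{Accuracy.} Suppose that every use of {\sc Compress} succeeds. We claim that at depth $\ell$:
\[
\|A_J-\tilde A_J\|\le\zeta_\ell=\Theta^{5\ell+2}\eta.
\]
This holds at the root, where the routine has accuracy $\cO(\eta)\le\Theta\eta$. Assume it for $J$ at depth $\ell<N$. The routines for $S_J$ and $A_{J'}$ have accuracy $\cO(\zeta_\ell)\le\Theta\zeta_\ell$. Hence $\tilde A_{J'}$ has error at most $\Theta^2\zeta_\ell$, and $M_{J'}$ has error at most $\Theta^3\zeta_\ell$. The routines for $C_J$, $C_J^\top$ and $A_{J''}$ combine a bounded number of factors of norm at most $\kappa$, so their accuracy is $\Gamma^{\cO(1)}\Theta^3\zeta_\ell\le\Theta^4\zeta_\ell$. Thus $\tilde A_{J''}$ has error at most $\Theta^5\zeta_\ell=\zeta_{\ell+1}$, which proves the claim. All of these accuracies are below $\Theta^{-2}$, as the lemmas require.

The $N+1$ factors in Eq.~\eqref{eq:product}, their inverses and their transposes have norm at most $1+\kappa\le\Gamma$. They have routines with accuracy $\Theta\zeta_N$. Their products therefore have accuracy:
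\[
(N+1)(2\Gamma)^N\Theta\zeta_N\le\Theta^2\zeta_N\le\Theta^{-1}\le\epsilon.
\]

\emph{Probability.} There are at most $n(\log\kappa+5)\le\Gamma^2$ uses of {\sc Compress}. So the probability of any failure is at most $\Gamma^{-2}\le\epsilon$.

\emph{Cost.} Every routine formed at $J$ uses a bounded number of stored hierarchical matrices and eigenbasis routines of order at most $|J|$. It never calls a routine of an ancestor, and so it costs $|J|L^{\cO(1)}$. It is called $L^{\cO(1)}$ times during the construction. Summing over the $N+1$ levels gives $nL^{\cO(1)}$, and the same sum bounds the cost of applying Eq.~\eqref{eq:product}. The routine for $W$ is used only at the root.
\end{proof}

\section{Sobolev orthogonal polynomials}\label{sec:applications}

It remains to check the hypotheses and to supply a fast routine for $W$.

\subsection{Arbitrary measures on $[-1,1]$}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
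The eigenvalues of $X$ are $\cos\frac{(2j-1)\pi}{2n}$, and they are at least $4/n^2$ apart. So (H1) holds with $\delta=n^{-2}$ and $s=1$. Proposition~\ref{prop:gram} gives (H3). Let $D$ be the $n\times n$ Chebyshev differentiation matrix, and let $G_{ij}$ be the $n\times n$ section of $\int{\bf P}^\top{\bf P}\dd\mu_{ij}$. Then:
\[
W=\sum_{i,j=0}^d(D^i)^\top G_{ij}D^j.
\]
A polynomial of degree below $n$ satisfies $\|f\|_\infty^2\le2n\|f\|_\lambda^2$ and Markov's inequality $\|f'\|_\infty\le n^2\|f\|_\infty$. Hence $\|G_{ij}\|\le2n$, $\|D\|\le2n^3$, and $\|W\|\le M$ for an explicit $M=n^{\cO(d+1)}$. The matrix $W/M$ satisfies (H2) with $\kappa=\kappa_0M$.

Products with $D$ and $D^\top$ are running sums of length $n$. Up to a scaling of its first row and column, $G_{ij}$ is Toeplitz-plus-Hankel in the first $2n-1$ moments~\cite[\S 4]{GRS}. A product with it consists of two convolutions, which fast integer multiplication evaluates exactly on the rounded data. This gives the required routine for $W/M$ at a cost of $nL^{\cO(1)}$.

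Apply Theorem~\ref{thm:main} with $\epsilon$ divided by a suitable fixed power of $n\kappa$, and rescale. By Proposition~\ref{prop:gram}, each column of $H$ takes one product with each of $R^{-1}$, $X$ and $R$.
\end{proof}

\begin{proposition}\label{prop:cond}
Let the inner product be diagonal and let $A,c_0>0$. Suppose that, for some $\ell\le d$, we have $\mu_\ell(K)\ge c_0|K|^A$ for every interval $K\subset[-1,1]$, and that $\mu_0,\ldots,\mu_{\ell-1}$ have mass at least $c_0$. Then $W\succeq\kappa_0^{-1}I$ with $\kappa_0=9\cdot4^\ell(2n^2)^A/c_0$.
\end{proposition}
\begin{proof}
Let $\deg f<n$ and $\|f\|_S=1$. By Markov's inequality, $|f^{(\ell)}|\ge\frac12\|f^{(\ell)}\|_\infty$ on a subinterval of length $1/(2n^2)$. Hence $\|f^{(\ell)}\|_\infty\le2c_0^{-1/2}(2n^2)^{A/2}$. For $j<\ell$:
\[
\|f^{(j)}\|_\infty\le\min|f^{(j)}|+2\|f^{(j+1)}\|_\infty\le c_0^{-1/2}+2\|f^{(j+1)}\|_\infty.
\]
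It follows that $\|f\|_\lambda\le\|f\|_\infty\le3\cdot2^\ell c_0^{-1/2}(2n^2)^{A/2}$.
\end{proof}

The condition on $\mu_\ell$ holds for every doubling measure on $[-1,1]$, including singular ones, and for every measure that dominates a doubling measure. All the corresponding Sobolev families have transforms of cost $n\log^{\cO(1)}(n/\epsilon)$.

\subsection{Jacobi, Laguerre and Hermite families}

Let $\lambda$ be a classical measure with fixed parameters, and let $\sigma(x)$ be $1-x^2$, $x$ or $1$, respectively. Fix $d$ and a diagonal inner product. The $j^{\rm th}$ derivatives of ${\bf P}(x)$ are multiples of the orthonormal polynomials for the classical measure $\sigma^j\dd\lambda$. Thus $W=\sum_jD_j^\top G_jD_j$, where $D_j$ is an explicit weighted shift of norm $n^{\cO(1)}$ and $G_j$ is the $n\times n$ Gram matrix of $\mu_j$ in that family.

In the Laguerre experiment of~\cite[\S 3.3]{GRS}, filling in the Gram matrix from the moments takes about $3n$ bits of precision, while recurrence from its last two columns is observed to be stable. We take two such columns as the input.

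\begin{corollary}
Suppose that $W\succeq\kappa_0^{-1}I$, and that the $(n+1)\times(n+1)$ extension of each $G_j$ has norm at most $\kappa_0$. Put $L=\log(n\kappa_0/\epsilon)$. Given the last two columns of each extension to $L^{\cO(1)}$ bits, the conclusions of Theorem~\ref{thm:sobolev} hold.
\end{corollary}
\begin{proof}
The zeros $\xi_a$ of a classical polynomial of degree $n$ have size $\cO(n)$. Their distances from one another and from the finite endpoints are at least $n^{-\cO(1)}$~\cite[Chapters VI and VIII]{Szego}. So (H1) holds after scaling, with $s=1$ and $\delta=n^{-\cO(1)}$, and (H2) holds after scaling with $\kappa=\kappa_0^2n^{\cO(1)}$. We only need a fast routine for each $G=G_j$.

Let $X=U\Xi U^\top$ be the Jacobi matrix of order $n$ of its family, and let $b$ be the next off-diagonal entry. Let $g$ hold the first $n$ entries of the last column of the extension. Then $XG-GX=b(ge_n^\top-e_ng^\top)$. With $\hat G=U^\top GU$, $u=U^\top e_n$ and $\hat g=U^\top g$:
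\[
\hat G_{a,a'}=b\,\frac{\hat g_au_{a'}-u_a\hat g_{a'}}{\xi_a-\xi_{a'}}\quad(a\ne a'),\qquad\hat Gu=U^\top Ge_n.
\]
By the first formula, the fast sums of Appendix~\ref{app:eig} apply the off-diagonal part of $\hat G$. The second formula then gives the diagonal, after division by the $u_a$.

These divisors are not too small. The Christoffel--Darboux formula gives $u_a^2=p_{n-1}(\xi_a)/(b\,p_n'(\xi_a))$, and the classical structure relation makes $\sigma p_n'$ a fixed multiple of $p_{n-1}$ at the zeros of $p_n$. Since $\|u\|=1$:
\[
u_a^2=\sigma(\xi_a)\Big/\sum_{a'}\sigma(\xi_{a'})\ge n^{-\cO(1)}.
\]
Finally, pad $X$ to a power of $2$ with separated diagonal entries outside its spectrum. By the eigenvalue gaps, Lemma~\ref{lem:eig} then supplies $U$ and $\Xi$ with error $n^{\cO(1)}\eta'$. Every step amplifies errors by at most $(n\kappa_0)^{\cO(1)}$, so $L^{\cO(1)}$ bits suffice.
\end{proof}

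\subsection{Nonsymmetric forms}

\begin{corollary}\label{cor:qr}
Assume {\rm(H1)}, and let $A\in\bbR^{n\times n}$ satisfy $\|A\|\le1$, $\|A^{-1}\|\le\kappa$ and $\rank(\ad_X^mA)\le r$. Given routines for $A$ and $A^\top$, one can construct routines for both factors of $A=QR$, and for their inverses, within the bounds of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
For $0\le i<m$, the matrices $\ad_X^{m+i}A$ and $\ad_X^{m+i}A^\top$ have rank at most $(i+1)r\le mr$. By the Leibniz rule, $\ad_X^{2m-1}(A^\top A)$ is a sum of $2m$ terms, each with one such factor. Its rank is thus at most $2m^2r$. Apply Theorem~\ref{thm:main} to $A^\top A$, with $\kappa^2$ in place of $\kappa$, and use $Q=AR^{-1}$ and $Q^{-1}=R^{-\top}A^\top$.
\end{proof}

The proof of Property 3 in Proposition~\ref{prop:gram} does not use symmetry or definiteness. Corollary~\ref{cor:qr} therefore covers the Chebyshev--Galerkin matrix of any linear ordinary differential operator in weak form on $[-1,1]$, even with measures as coefficients. Replacing $q$ rows by boundary conditions adds at most $q(m+1)$ to $r$. Earlier fast direct spectral methods exploit bandedness~\cite{OT} or low rank in the coefficient basis~\cite{SWX}, both of which depend on the regularity of the coefficients.

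\section{Conclusions \& future explorations}

General Sobolev orthogonal polynomials have quasi-linear transforms, although their Schur complements have no exact displacement structure of low order and rank. The case $d=0$ also shows that no assumption on off-diagonal ranks is needed for quasi-linear measure modification. The results are asymptotic: we have not optimized the powers of the logarithms, and we report no implementation. Our error analysis allows a polynomial loss at each level of two nested hierarchies, which is the source of the factor $\log^2n$ in $\beta$. Can the precision be reduced to $\cO(\log\Gamma)$ bits, and can the randomization be removed? The cost is quasi-linear only when $\log\kappa$ is polylogarithmic in $n$. Measures with gaps in their support can have exponentially ill-conditioned Chebyshev--Gram matrices, and treating them requires a better adapted family ${\bf P}(x)$.

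\begin{thebibliography}{99}\small
\bibitem{BLP} D. Barrios Rolan\'ia, G. L\'opez Lagomasino and H. Pijeira Cabrera, The moment problem for a Sobolev inner product, \emph{J. Approx. Theory} 100 (1999).
\bibitem{BCKS} B. Beckermann, A. Cortinovis, D. Kressner and M. Schweitzer, Low-rank updates of matrix functions II: rational Krylov methods, \emph{SIAM J. Numer. Anal.} 59 (2021).
\bibitem{BKW} B. Beckermann, D. Kressner and H. Wilber, Compression properties for large Toeplitz-like matrices, arXiv:2502.09823.
\bibitem{BA} R. R. Bitmead and B. D. O. Anderson, Asymptotically fast solution of Toeplitz and related systems of linear equations, \emph{Linear Algebra Appl.} 34 (1980).
\bibitem{CGSXZ} S. Chandrasekaran, M. Gu, X. Sun, J. Xia and J. Zhu, A superfast algorithm for Toeplitz systems of linear equations, \emph{SIAM J. Matrix Anal. Appl.} 29 (2007).
\bibitem{Chen} T. Chen, F. D. Keles, D. Halikias, C. Musco, C. Musco and D. Persson, Near-optimal hierarchical matrix approximation from matrix-vector products, SODA 2025.
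\bibitem{GZ} W. Gautschi and M. Zhang, Computing orthogonal polynomials in Sobolev spaces, \emph{Numer. Math.} 71 (1995).
\bibitem{GR} L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, \emph{J. Comput. Phys.} 73 (1987).
\bibitem{GE} M. Gu and S. C. Eisenstat, A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem, \emph{SIAM J. Matrix Anal. Appl.} 16 (1995).
\bibitem{GRS} K. Gumerov, S. Rigg and R. M. Slevinsky, Fast measure modification of orthogonal polynomials via matrices with displacement structure, arXiv:2412.17663.
\bibitem{Higham} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.
\bibitem{KS} T. Kailath and A. H. Sayed, Displacement structure: theory and applications, \emph{SIAM Rev.} 37 (1995).
\bibitem{LLY} L. Lin, J. Lu and L. Ying, Fast construction of hierarchical matrix representation from matrix-vector multiplication, \emph{J. Comput. Phys.} 230 (2011).
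\bibitem{MS} F. Marcell\'an and F. H. Szafraniec, The Sobolev-type moment problem, \emph{Proc. Amer. Math. Soc.} 128 (2000).
\bibitem{MX} F. Marcell\'an and Y. Xu, On Sobolev orthogonal polynomials, \emph{Expo. Math.} 33 (2015).
\bibitem{Morf} M. Morf, Doubling algorithms for Toeplitz and related equations, ICASSP 1980.
\bibitem{OT} S. Olver and A. Townsend, A fast and well-conditioned spectral method, \emph{SIAM Rev.} 55 (2013).
\bibitem{Pan} V. Y. Pan, \emph{Structured Matrices and Polynomials: Unified Superfast Algorithms}, Birkh\"auser, 2001.
\bibitem{PDP} H. Pijeira-Cabrera, L. Decalo-Salgado and I. P\'erez-Yzquierdo, Hessenberg-Sobolev matrices and Favard type theorems, arXiv:2206.05612.
\bibitem{SST} A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, \emph{SIAM J. Matrix Anal. Appl.} 28 (2006).
\bibitem{SWX} J. Shen, Y. Wang and J. Xia, Fast structured direct spectral methods for differential equations with variable coefficients, I, \emph{SIAM J. Sci. Comput.} 38 (2016).
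\bibitem{Sobczyk} A. Sobczyk, Deterministic complexity analysis of Hermitian eigenproblems, ICALP 2025.
\bibitem{Szego} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{Tygert} M. Tygert, Recurrence relations and fast algorithms, \emph{Appl. Comput. Harmon. Anal.} 28 (2010).
\bibitem{VB} N. Van Buggenhout, On generating Sobolev orthogonal polynomials, arXiv:2302.10691.
\end{thebibliography}

\appendix

\section{Fast eigenbases}\label{app:eig}

We use the following form of fast summation~\cite{GR}. Let $\gamma\le1/(2\nu)$. Let $\nu$ points $x_i$ and $\nu$ points $y_j$ lie in a fixed bounded interval, with each $|x_i-y_j|$ either zero or at least $\gamma$, and let $|c_j|\le1/\gamma$. Then all the sums:
\[
\sum_{j:\,y_j\ne x_i}\frac{c_j}{(x_i-y_j)^a},\qquad a=1,2,
\]
can be computed to within $\gamma$ in $\nu\log^{\cO(1)}(1/\gamma)$ bit operations. To do so, sort the sources $y_j$ into dyadic cells down to width $\gamma/4$, and form $\cO(\log\gamma^{-1})$ moments about the centre of each nonempty cell. For a given target, the sources split into $\cO(1)$ cells per level, each at a distance of at least its width. The Taylor series for these cells converge with ratio at most $\frac13$. All numbers are bounded by $\gamma^{-\cO(1)}$, so $\cO(\log\gamma^{-1})$ bits suffice.

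\begin{proof}[Proof of Lemma~\ref{lem:eig}]
Fix $\gamma$, to be chosen at the end. Write $X=(X_1\oplus X_2)+gg^\top$, where $g$ is supported on the two middle coordinates and $\|g\|^2\le2$. Repeat this on $X_1$ and $X_2$. Each diagonal entry is changed at most twice, by at most $1$, so all subproblems have norm at most $3$.

Suppose that $X_1$ and $X_2$ have been solved, with backward error and accuracy at most a small number $e$. Let $U_0$ be $U_1\oplus U_2$, with its columns sorted by eigenvalue. Compute $z\approx U_0^\top g$. Perturb the eigenvalues $d_j$ by $\cO(\nu\gamma)$, and the entries of $z$ by $\cO(\gamma)$, to dyadic numbers with:
\[
d_{j+1}-d_j\ge\gamma,\qquad|z_j|\ge\gamma.
\]
Then $|d_j|\le4$, $\|z\|^2\le3$, and $U_0^\top XU_0$ is within $\cO(e+\nu\gamma)$ of $\diag(d_j)+zz^\top$.

The eigenvalues $\xi_i$ of this last matrix are the zeros of:
\[
f(x)=1+\sum_j\frac{z_j^2}{d_j-x}.
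\]
There is one in each interval $(d_i,d_{i+1})$, and the last is in $(d_\nu,7]$. If a zero is at distance $h\le\gamma/2$ from $d_j$, then $\gamma^2/h\le1+6/\gamma$. So every zero is at least $\gamma^3/7$ from every pole. Also $f'\ge\gamma^2/144$ on $[-4,8]$.

Bisect all the intervals at once, staying $\gamma^3/8$ away from the poles and evaluating $f$ by fast summation. At each step, either the computed sign is certain, or $|f|$ is so small that the lower bound on $f'$ places the point next to the zero. Hence $\cO(\log\gamma^{-1})$ sweeps give all zeros to within any fixed power of $\gamma$.

The exact orthogonal eigenvector matrix has entries:
\[
V_{j,i}=\frac{z_j}{(d_j-\xi_i)\sqrt{f'(\xi_i)}}.
\]
All denominators are at least $\gamma^{\cO(1)}$ in size. The computed zeros and fast summation therefore give routines with accuracy $\gamma$ for $V$ and $V^\top$. Set $U=U_0V$, and let $\Xi$ hold the computed zeros. The new backward error and accuracy are $\cO(e+\nu\gamma)$. After $\log\nu$ levels they are $\nu^{\cO(1)}\gamma$, so we take $\gamma=\eta'\nu^{-\cO(1)}$. Each level costs $\nu\log^{\cO(1)}(1/\gamma)$, both to construct and to apply.
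\end{proof}

\section{Hierarchical approximation from inexact products}

We use two published facts. First, a $k\times k$ standard Gaussian matrix $G$ satisfies $\Pr(\|G^{-1}\|\ge x)\le2.35\sqrt k/x$~\cite{SST}. Second, Householder factorization is backward stable~\cite[Chapter 19]{Higham}. In particular, for an $h\times k$ matrix $Y$ with $k\le h\le n$ and $\|Y\|\le\Gamma^{\cO(1)}$, it uses $\cO(hk^2)$ operations on $\cO(\beta)$-bit numbers to return $\hat Q$ within $\eta$ of a matrix $Q$ with $k$ orthonormal columns and $\|(I-QQ^\top)Y\|\le\eta$.

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Write $A$ as its diagonal plus $\sum_\ell A^{(\ell)}$. Here $A^{(\ell)}$ holds the blocks $A_{J,J'}$ and $A_{J',J}$ for all sibling intervals $J<J'$ of length $\nu/2^\ell$. Suppose that approximations $\tilde A^{(i)}$ are known for $i<\ell$, and put:
\[
e=\zeta+\sum_{i<\ell}\|A^{(i)}-\tilde A^{(i)}\|.
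\]
Subtracting their products from the given routine yields a routine with accuracy $e$ for $B=A-\sum_{i<\ell}A^{(i)}$. This matrix is block diagonal, with one block for each pair of siblings.

Let $k'=\min\{k,|J|\}$. The block $A_{J,J'}$ is a submatrix of $[\Pi_{\max J},A]$, so it is within $\zeta$ of a matrix $B_J$ of rank at most $k'$. Choose $V_J$ with $k'$ orthonormal columns such that $B_J=B_JV_JV_J^\top$. These choices depend only on $A$.

Draw a fresh $\Omega\in\bbR^{\nu\times k'}$ that is zero on the left siblings and standard Gaussian on the right siblings. Each $V_J^\top\Omega_{J'}$ is a square standard Gaussian matrix. There are fewer than $n$ pairs over all levels. So, with probability at least $1-\Gamma^{-4}$, at all levels and for all pairs:
\[
\|\Omega\|_F\le\Gamma^8,\qquad\|(V_J^\top\Omega_{J'})^{-1}\|\le\Gamma^8,
\]
and the finite-precision samples that we use are within $\eta$ of the exact ones.

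Apply the routine for $B$ to the columns of $\Omega$. The rows in $J$ of the result are:
\[
Y_J=B_J\Omega_{J'}+\Delta_J,\qquad\|\Delta_J\|\le\Gamma^{\cO(1)}e.
\]
However $\Delta_J$ depends on $\Omega$, we have the identity:
\[
B_J=(Y_J-\Delta_J)(V_J^\top\Omega_{J'})^{-1}V_J^\top.
\]
Thus the Householder factor of $Y_J$ satisfies $\|(I-Q_JQ_J^\top)A_{J,J'}\|\le\Gamma^{\cO(1)}e$.

Next apply the routine for $B$ to the matrix that holds $\hat Q_J$ on every left sibling and is zero elsewhere. The rows in $J'$ of the result form a matrix $Y_J'$ within $\Gamma^{\cO(1)}e$ of $A_{J',J}Q_J$. Use $\hat Q_JY_J'^\top$ and its transpose as the blocks of $\tilde A^{(\ell)}$. Different pairs occupy disjoint rows and columns, so $\|A^{(\ell)}-\tilde A^{(\ell)}\|\le\Gamma^{\cO(1)}e$.

Each level takes $2k'$ calls and multiplies $e$ by at most $\Gamma^{\cO(1)}$. After the last level $B$ is diagonal, and one product with the vector of ones gives its entries to within $\sqrt\nu\,e$. The total error is $\Gamma^{\cO(N)}\zeta\le\Theta\zeta$. In particular $e\le1$ throughout, so $\cO(\beta)$ bits suffice, and the cost is as stated.
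\end{proof}

\end{document}
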